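\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amssymb,mathtools,hyperref}

\theoremstyle{plain}
\newtheorem{theoremintro}{Theorem}
\renewcommand{\thetheoremintro}{\Alph{theoremintro}}
\newtheorem*{corollaryintro}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{\sc Remark}
\newtheorem{example}{\sc Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\gen}{\langle \mathcal{F} \rangle}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\sxc}{\operatorname{xc}_{\mathrm{psd}}}

\title[Cores in the operad of cooperative games]{The complexity of aggregation: \\ lower bounds for cores in the operad of cooperative games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

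\begin{abstract}
Laplace Mermoud and Roca i Lucio organized cooperative games into an operad, and showed that the core of a composite game contains a product of the cores of its components. We ask when this inclusion can be improved to a short exact description. All our games are normalized and monotone. Consider the suboperad generated by the additive games and by a family of games with boundedly many players. When the family is stable under mixing with additive games, we obtain a complete classification. If all the generators are convex, the cores have linear extended formulations of polynomial size. If all of them are \emph{rigid}, a notion introduced here, the cores have at most one point. In every other case some $n$-player cores require size $2^{\Omega(n)}$, even for semidefinite formulations. This can happen when the core of every generator is a single point. For families which contain the bargaining game, we prove a similar dichotomy without mixing, with a lower bound $2^{n^c}$. We also construct the operadic composition of generalized permutahedra geometrically.
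\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section*{Introduction}

\subsection*{The aggregation problem}
A player of a cooperative game is often a group, whose behaviour is decided by another game. Laplace Mermoud and Roca i Lucio \cite{LR} showed that the substitution $\alpha \circ_i \beta$ of a game $\beta$ for a player $i$ of a game $\alpha$ defines an operad, which extends the compositions of Shapley and of Owen \cite{Owen64}. They then took up Shapley's question of how solution concepts behave under such substitutions. For the core of non-negative games, extending a theorem of Owen, they proved that
\begin{equation}\label{eq:inclusion}
C(\alpha) \otimes_i C(\beta) \subseteq C(\alpha \circ_i \beta)~.
\end{equation}
Here $x \otimes_i y$ divides the payment $x_i$ among the players of $\beta$ in the proportions $y$. They observed that the inclusion can be strict. For convex games, whose cores are generalized permutahedra, they asked for a geometric construction of the right-hand side \cite[Sections 4.6 and 5.2]{LR}.

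\medskip

One reason for decomposing a game is to reduce its complexity. An iterated composite of small games with $n$ players is specified by $O(n)$ numbers, whereas its core is defined by $2^n$ inequalities. One would like to improve \eqref{eq:inclusion} to a short exact description of this core. The purpose of this paper is to decide when that is possible.

\subsection*{Extended formulations}
We allow a very general kind of description. The \emph{extension complexity} $\xc(P)$ of a polytope $P$ is the least number of inequalities in a linear system, with any auxiliary variables and equations, whose solution set projects onto $P$. This number is subadditive under intersections, products and Minkowski sums, and it does not increase under affine maps. A lower bound on $\xc(P)$ therefore limits every construction of $P$ by these operations. The \emph{semidefinite extension complexity} $\sxc(P) \leq \xc(P)$ is defined in the same way, using the order of a linear matrix inequality.

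\subsection*{A classification of suboperads}
Throughout the paper, a \emph{game} is monotone and has values $0$ on the empty coalition and $1$ on the grand coalition. For a family $\F$ of games, we write $\gen$ for the set of iterated composites of games in $\F$ and of additive games. No sums of composites are taken.

\medskip

We say that $\F$ is \emph{stable under mixing} if it contains $(1-t)a + tv$ whenever $v \in \F$, $a$ is additive and $0 < t \leq 1$. Mixing is a strategic equivalence, and it changes the core by a homothety. We call a game \emph{rigid} if, at every point of its core and for every player $i$, there is a coalition $T \not\ni i$ such that both $T$ and $T \cup \{i\}$ receive exactly their worth.

\begin{theoremintro}[Theorems \ref{thm:rigid}, \ref{thm:upper} and \ref{thm:lower}]\label{intro:A}
Let $\F$ be a family of games which is stable under mixing.
\begin{enumerate}
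\item If all the games in $\F$ are rigid, then every core in $\gen$ has at most one point.
\item If all the games in $\F$ are convex and have at most $k$ players, where $k \geq 2$, then every $n$-player game $v \in \gen$ satisfies
\[
\xc(C(v)) \leq 2\,n^{2 + (k-1)/\log_2 k}~.
\]
\item If $\F$ contains a non-convex game and a non-rigid game, possibly the same one, then for all large $n$ there is a game $v \in \gen$ with at most $n$ players and
\[
\sxc(C(v)) \geq 2^{\Omega(n)}~.
\]
\end{enumerate}
\end{theoremintro}

Thus, for generators of bounded size, convexity and rigidity are the only two reasons for cores to stay simple. The lower bound is optimal up to the constant in the exponent, which depends on $\F$. It has the following consequences.

\begin{corollaryintro}[Examples \ref{ex:two}, \ref{ex:four} and \ref{ex:market}]
Cores of semidefinite extension complexity $2^{\Omega(n)}$ occur among the iterated composites of each of the following classes:
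\begin{enumerate}
\item two-player games;
\item games with at most four players whose core is a single point;
\item totally balanced games with at most three players.
\end{enumerate}
\end{corollaryintro}

In the second case, iterating \eqref{eq:inclusion} produces exactly one point of the core, while the whole core has no description of subexponential size.

\subsection*{Adding a single game}
Mixing can be dispensed with when $\F$ contains the two-player bargaining game. Call a player $i$ \emph{redundant} if $v(N \setminus \{i\}) = 1$. Call $v$ \emph{essentially convex} if it is supermodular on the coalitions which contain all the redundant players.

\begin{theoremintro}[Theorems \ref{thm:upper} and \ref{thm:single}]\label{intro:B}
Let $\F$ be a family of games which contains the bargaining game.
\begin{enumerate}
\item If all the games in $\F$ are essentially convex and have at most $k$ players, then the polynomial bound of Theorem \ref{intro:A} holds.
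\item If some game in $\F$ is not essentially convex, then there is $c > 0$ such that, for all large $n$, some $v \in \gen$ with at most $n$ players has $\sxc(C(v)) \geq 2^{n^c}$.
\end{enumerate}
\end{theoremintro}

\subsection*{Exact formulas and generalized permutahedra}
In each of the two tractable classes of Theorem \ref{intro:A}, the inclusion \eqref{eq:inclusion} can be replaced by an identity.

\begin{theoremintro}[Theorems \ref{thm:rigid} and \ref{thm:geometric}]\label{intro:C}
Let $\alpha$ be a game.
\begin{enumerate}
\item Equality holds in \eqref{eq:inclusion} for all $i$ and all $\beta$ with non-empty core if and only if $\alpha$ is rigid.
\item If $\alpha$ is convex and $\beta$ is a convex game on $B$, then
\[
C(\alpha \circ_i \beta) = \bigcup_{y \in C(\beta)} \ \sum_{j \in B} y_j \, C(\alpha)_{i \to j}~,
\]
where the sum is a Minkowski sum and $C(\alpha)_{i \to j}$ is the copy of $C(\alpha)$ in which the coordinate $i$ is renamed $j$.
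\end{enumerate}
\end{theoremintro}

The second formula involves only the two polytopes, so it is a construction of the kind asked for in \cite{LR}. A treatment of that question is announced there, which we have not seen.

\subsection*{Earlier work and methods}
Grabisch and Tiwary \cite{GT} recently applied extension complexity to cooperative games. They gave small formulations for the cores of certain $k$-additive games, and exponential lower bounds for certain cones of games. Our upper bound extends the formulation of Border's polytope by Alaei, Fu, Haghpanah, Hartline and Malekian \cite{AFHHM}, which corresponds to a product of additive games. We use their token-passing step at the leaves of a composite.

\medskip

Our lower bounds are reductions from subset-sum polytopes. Their exponential complexity is due to Pelleriti and Pokutta \cite{PP}, who improved a bound of G\"o\"os, Jain and Watson \cite{GJW}. We use this result as a black box. The form of Theorems \ref{intro:A} and \ref{intro:B} is modelled on the dichotomy theorems for constraint satisfaction \cite{Schaefer, CCJK}, where supermodularity also delimits a tractable class.

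\medskip

Two difficulties are particular to the operad. First, each player occurs only once in a composite, so the usual gadgets with shared variables are unavailable. We use instead the Taylor expansion of a composite, in which one negative second difference is made to produce the familiar penalty $(\sum_j w_jy_j - W)^2$. Second, the inequalities of most coalitions may be irrelevant to the core, as they are for rigid games. We show that any non-rigid game can be used to make the required inequalities relevant.

\medskip

The lower bounds concern exact descriptions, and they use additive games with arbitrary weights. We do not classify the families which neither are stable under mixing nor contain the bargaining game. We also do not know whether $2^{n^c}$ can be replaced by $2^{\Omega(n)}$ in Theorem \ref{intro:B}.

\section{Recollections on cooperative games and on extended formulations}

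This section fixes the notation and states the results that we quote. It ends with the reduction on which both lower bounds rest.

\subsection{Recollections on cooperative games}
A \emph{game} on a finite set $N$ is a monotone function $v \colon 2^N \to [0,1]$ with $v(\emptyset) = 0$ and $v(N) = 1$. These are the normalized capacities of \cite{LR}. We write $T \cup i$ for $T \cup \{i\}$, and $\partial_i v(T) = v(T \cup i) - v(T)$ for $i \notin T$. A game is \emph{convex} if it is supermodular, that is, if $\partial_i \partial_j v(T) \geq 0$ for all distinct $i,j \notin T$. It is \emph{additive} if $v(S) = a(S) \coloneqq \sum_{j \in S} a_j$ for a probability vector $a$. The \emph{bargaining game} is the two-player game in which both singletons have worth $0$.

\medskip

We identify coalitions with their indicator vectors. An \emph{affine function} on $2^N$ thus has the form $\ell(S) = \ell(\emptyset) + \sum_{j \in S} \ell_j$.

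\begin{definition}[Core]
The \emph{core} of a function $v \colon 2^N \to \R$ with $v(\emptyset) = 0$ is
\[
C(v) = \{x \in \R^N \mid x(N) = v(N), \ x(S) \geq v(S) \text{ for all } S \subseteq N\}~.
\]
The \emph{slack} of $S$ at $x$ is $x(S) - v(S)$, and $S$ is \emph{tight} if its slack is zero.
\end{definition}

The \emph{marginal vector} of a total order on $N$ is the vector at which all the initial segments are tight. The core is always contained in the convex hull of the marginal vectors \cite{Weber}. If $v$ is supermodular, then all the marginal vectors lie in the core \cite{Shapley}.

\begin{definition}[Partial composition]
Let $\alpha$ and $\beta$ be games on disjoint sets $A$ and $B$, and let $i \in A$. For $T \subseteq A \setminus i$ and $b \in [0,1]$, put $\alpha(T;b) = \alpha(T) + b\,\partial_i\alpha(T)$. The game $\alpha \circ_i \beta$ on $(A \setminus i) \cup B$ is given by
\[
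(\alpha \circ_i \beta)(T \cup S) = \alpha(T;\beta(S)) \qquad (T \subseteq A \setminus i, \ S \subseteq B)~.
\]
For $x \in \R^A$ and $y \in \R^B$ with $y(B) = 1$, we put $x \otimes_i y = (x_{-i}, x_i y)$, where $x_{-i}$ is the restriction of $x$ to $A \setminus i$.
\end{definition}

An iterated composite is described by a rooted tree, whose leaves are the players and whose vertices are labelled by games. To evaluate it at $S$, give the value $1$ to the leaves in $S$ and $0$ to the others. Then, at each vertex, apply the multilinear extension of its label to the values of its inputs; see \cite{Owen72} and \cite[Section 2.4]{LR}. We denote a game and its multilinear extension by the same letter. For instance, the bargaining game multiplies its two inputs.

\medskip

Replacing $v$ by $(1-t)a + tv$ and $x$ by $(1-t)a + tx$ multiplies all the slacks by $t$. Hence mixing changes neither whether a game is rigid nor whether it is convex.

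\subsection{Recollections on extended formulations}
For a polytope $P$, the number $\sxc(P)$ is the least $r$ such that $P$ is an affine image of an affine section of the cone of positive semidefinite $r \times r$ matrices. It does not increase under affine images and affine sections.

\medskip

The \emph{psd rank} of a non-negative matrix $M$ is the least $r$ such that $M_{st} = \operatorname{tr}(X_sY_t)$ for positive semidefinite matrices $X_s, Y_t$ of order $r$. By a \emph{slack matrix} of $P$ we mean the matrix of the values, at finitely many points of $P$, of finitely many affine functions which are non-negative on $P$.

\begin{theorem}[\cite{GPT, FGPRT}]\label{thm:facts}
Let $P$ be a polytope.
\begin{enumerate}
\item Every slack matrix of $P$ has psd rank at most $\sxc(P) + 1$. If $\dim P \geq 1$, the slack matrix of all the vertices and all the facets has psd rank $\sxc(P)$.
\item The non-negative matrices of a given size and of psd rank at most $r$ form a closed set.
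\end{enumerate}
\end{theorem}

\begin{theorem}[{\cite[Main Theorem 4]{PP}}]\label{thm:PP}
There are constants $c > 0$ and $\Delta$ such that, for all large $n$, some graph with $n$ vertices and maximum degree at most $\Delta$ has a stable set polytope of semidefinite extension complexity at least $2^{cn}$.
\end{theorem}

\subsection{The reduction from subset sums}
The following deduction is standard; compare \cite{PV}.

\begin{lemma}\label{lem:subsetsum}
For all large $m$, there are positive numbers $w_1, \ldots, w_m, W$ such that the convex hull of
\[
Z = \Big\{y \in \{0,1\}^m \ \Big| \ \sum_j w_jy_j = W\Big\}
\]
has semidefinite extension complexity $2^{\Omega(m)}$.
\end{lemma}

\begin{proof}
Take a graph from Theorem \ref{thm:PP} with $\lfloor m/(\Delta+2) \rfloor$ vertices. In Boolean variables, write the equation $y_s + y'_s = 1$ for each vertex $s$, and $y_s + y_t + y_{st} = 1$ for each edge $st$. The solutions project onto the stable sets. Multiply the equations by distinct powers of $4$ and add them. There are no carries, so the resulting equation has the same Boolean solutions. It has at most $m$ variables, and we add variables of weight $W+1$ to reach $m$.
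\end{proof}

From now on $w$, $W$ and $Z$ are as in Lemma \ref{lem:subsetsum}. In every limit below $m$ is fixed, and the error terms may depend on $m$ and $w$.

\begin{definition}[Encoding]
A function $f \colon 2^E \to \R$ \emph{encodes} $Z$ if there are an affine function $\ell \geq f$ and an affine map $\pi \colon \R^E \to \R^m$ which sends $\{S \mid \ell(S) = f(S)\}$ onto $Z$.
\end{definition}

\begin{lemma}\label{lem:reduction}
Let $F_\delta = a_\delta + \delta f + o(\delta)$ be functions on $2^E$, where $a_\delta$ is affine and $f$ encodes $Z$. There is a finite set $H$ and, for small $\delta > 0$, there are affine functions $\ell_{h,\delta} \geq F_\delta$, for $h \in H$, such that $\ell_{h,\delta} = a_\delta + O(\delta)$ and the matrix
\[
\big(\ell_{h,\delta}(S) - F_\delta(S)\big)_{h \in H, \ S \subseteq E}
\]
has psd rank at least $\sxc(\operatorname{conv} Z)$.
\end{lemma}

\begin{proof}
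Let $H$ consist of one affine function for each facet of $\operatorname{conv} Z$, which defines this facet and is non-negative on $Z$. For small $\eta > 0$, the functions $\ell_h = \ell + \eta\, h \circ \pi$ satisfy $\ell_h \geq f$, because $h \circ \pi \geq 0$ wherever $\ell = f$. Put
\[
\ell_{h,\delta} = a_\delta + \delta \ell_h + \max_S |F_\delta(S) - a_\delta(S) - \delta f(S)|~.
\]
For each $y \in Z$, choose $S_y$ with $\ell(S_y) = f(S_y)$ and $\pi(S_y) = y$. Then
\[
\frac{\ell_{h,\delta}(S_y) - F_\delta(S_y)}{\eta\,\delta} \longrightarrow h(y) \qquad \text{as } \delta \to 0~,
\]
and Theorem \ref{thm:facts} gives the claim.
\end{proof}

\section{The core of a composite game and the suboperad of rigid games}

We show that a game acts on the core of an inserted game through a convex function of one variable. Rigid games are those for which this function is always linear. We then show that any non-rigid game, after mixing and composing, produces a function with at least three linear pieces.

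\subsection{The potential of a point of the core}

\begin{definition}[Potential]
Let $\alpha$ be a game on $A$, let $i \in A$ and let $x \in C(\alpha)$. The \emph{potential} of $x$ at $i$ is the function
\[
\Psi_x(b) = \max_{T \subseteq A \setminus i} \big(\alpha(T;b) - x(T)\big)~, \qquad b \in [0,1]~.
\]
\end{definition}

It is convex, non-decreasing and piecewise linear, with $\Psi_x(0) = 0$ and $\Psi_x(1) = x_i$. For a game $\beta$, we write $\Psi(\beta)$ for the set function $S \mapsto \Psi(\beta(S))$.

\begin{proposition}\label{prop:core}
For all games $\alpha$ and $\beta$, we have
\[
C(\alpha \circ_i \beta) = \{(x_{-i}, z) \mid x \in C(\alpha), \ z \in C(\Psi_x(\beta))\}~.
\]
\end{proposition}

\begin{proof}
Given $(x_{-i},z)$, set $x_i = z(B)$. The conditions on the coalitions $T$ and $T \cup B$, for $T \subseteq A \setminus i$, say that $x \in C(\alpha)$. For a fixed $S \subseteq B$, the inequalities of all the coalitions $T \cup S$ say that $z(S) \geq \Psi_x(\beta(S))$.
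\end{proof}

\begin{lemma}\label{lem:linear}
The potential of $x$ at $i$ is linear if and only if there is $T \subseteq A \setminus i$ such that $T$ and $T \cup i$ are both tight at $x$.
\end{lemma}

\begin{proof}
We have
\[
bx_i - \Psi_x(b) = \min_T \Big[(1-b)\big(x(T) - \alpha(T)\big) + b\big(x(T \cup i) - \alpha(T \cup i)\big)\Big]~.
\]
For $0 < b < 1$, this vanishes exactly when such a coalition exists.
\end{proof}

\subsection{The suboperad of rigid games}
By Lemma \ref{lem:linear}, a game is rigid if and only if all its potentials are linear. Additive games are rigid, and so are games with an empty core. Another example is the glove game with one left glove and two right gloves, which is not convex.

\begin{theorem}\label{thm:rigid}
Rigid games form a suboperad, and their cores have at most one point. A game $\alpha$ is rigid if and only if $C(\alpha \circ_i \beta) = C(\alpha) \otimes_i C(\beta)$ for all $i$ and all games $\beta$ with non-empty core.
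\end{theorem}

\begin{proof}
In the core of a rigid game $\alpha$, each coordinate $x_i$ is one of the numbers $\partial_i\alpha(T)$. The core is thus finite and convex, so it has at most one point.

\medskip

Let $\alpha$ and $\beta$ be rigid, and let $(x_{-i},z)$ be as in Proposition \ref{prop:core}. Replacing $i$ by $B$ turns tight coalitions of $\alpha$ into tight coalitions of the composite. This settles the players of $A \setminus i$. Now choose $T$ such that $T$ and $T \cup i$ are tight at $x$. The slack of $T \cup S$ is then $z(S) - x_i\beta(S)$. If $x_i = 0$, then $z = 0$ and all these slacks vanish. Otherwise $z/x_i \in C(\beta)$, and the rigidity of $\beta$ settles the players of $B$.

\medskip

If $\alpha$ is rigid and $C(\beta) \neq \emptyset$, then $C(\Psi_x(\beta)) = x_iC(\beta)$, which gives the equality. If some potential $\Psi_x$ is not linear, take the additive game $\beta = (\frac12,\frac12)$. Since $2\Psi_x(\frac12) < x_i$, the core of $\Psi_x(\beta)$ is a segment of positive length, whereas $x_iC(\beta)$ is a point.
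\end{proof}

\subsection{The potentials of a suboperad}
Fix a family $\F$. We call a function \emph{attainable} if it is a positive multiple of a potential of a game in $\gen$. Proposition \ref{prop:core} has two consequences for an attainable function $\Psi$.

\begin{enumerate}
\item[(P1)] There are a game $\omega \in \gen$ and a player $i$ such that, for every game $\beta$, a dilate of $C(\Psi(\beta))$ is an affine section of $C(\omega \circ_i \beta)$. This section is obtained by fixing $x_{-i}$.
\item[(P2)] If $\beta \in \gen$, $j \in B$ and $z \in C(\Psi(\beta))$, then the function
\[
b \longmapsto \max_{S \subseteq B \setminus j} \big(\Psi(\beta(S;b)) - z(S)\big)
\]
is attainable. Up to a scalar, it is the potential at $j$ of the corresponding point of $C(\omega \circ_i \beta)$.
\end{enumerate}

\begin{lemma}\label{lem:zoom}
If $\Psi$ is attainable and $p, q > 0$ satisfy $p + q < 1$, then the function $b \mapsto \Psi(p+qb) - \Psi(p)$ is attainable.
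\end{lemma}

\begin{proof}
Let $\beta$ be the additive game $(p,q,1-p-q)$ on three players $u, j, u'$. Since $\Psi(\beta)$ is supermodular, its core contains the marginal vector
\[
z = \big(\Psi(p), \ \Psi(p+q) - \Psi(p), \ \Psi(1) - \Psi(p+q)\big)~.
\]
We apply (P2). By the convexity of $\Psi$, removing $u'$ from $S$ does not decrease the expression to be maximized, and neither does adding $u$. The maximum is therefore attained at $S = \{u\}$.
\end{proof}

\begin{proposition}\label{prop:three}
If $\F$ is stable under mixing and contains a non-rigid game, then some attainable function has at least three linear pieces.
\end{proposition}

\begin{proof}
After mixing, $\F$ contains a non-rigid game $\alpha$, on a set $A$, all of whose derivatives $\partial_j\alpha(T)$ are positive. Let $\Psi = \Psi_x$ be a non-linear potential of $\alpha$, at a player $i$. All its slopes are positive. Apply Lemma \ref{lem:zoom} to a short interval around a breakpoint of $\Psi$, and rescale. We find $\kappa > 0$ such that, for every $t \in (0,1)$, the function
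\[
\Phi(b) = b + \kappa \max(b-t,0)
\]
is attainable.

\medskip

Choose $t$ larger than $\alpha(S)$ for all $S \neq A$. Adding $\kappa(1-t)$ to the coordinate $x_i$ gives a point of $C(\Phi(\alpha))$. By (P2), the function
\[
\widetilde\Psi(b) = \max_{T \subseteq A \setminus i} \big(\Phi(\alpha(T;b)) - x(T)\big)
\]
is attainable. It agrees with $\Psi$ on the interval $[0,b_t]$ defined by $\alpha(A \setminus i;b) \leq t$, and $b_t \to 1$ as $t \to 1$. Take $t$ so close to $1$ that $b_t$ exceeds every breakpoint of $\Psi$. Since $\widetilde\Psi(1) = \Psi(1) + \kappa(1-t)$, the function $\widetilde\Psi$ has a further breakpoint in $[b_t,1)$.
\end{proof}

\section{The cores of composites of convex games}

We first give the geometric form of the partial composition of convex games. We then construct extended formulations of polynomial size for iterated composites.

\subsection{The partial composition of generalized permutahedra}
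For $j \in B$, let $e_j$ be the corresponding basis vector of $\R^B$, and put $C(\alpha)_{i \to j} = C(\alpha) \otimes_i e_j$.

\begin{theorem}\label{thm:geometric}
If $\alpha$ and $\beta$ are convex games, then
\[
C(\alpha \circ_i \beta) = \bigcup_{y \in C(\beta)} \ \sum_{j \in B} y_j \, C(\alpha)_{i \to j}~.
\]
\end{theorem}

\begin{proof}
Let $z = \sum_j y_j \, (x^j \otimes_i e_j)$, with $y \in C(\beta)$ and $x^j \in C(\alpha)$. Its coordinates sum to $1$, and
\[
z(T \cup S) = \sum_{j \notin S} y_j x^j(T) + \sum_{j \in S} y_j x^j(T \cup i) \geq \alpha(T;y(S)) \geq \alpha(T;\beta(S))~.
\]
So $z$ lies in the core.

\medskip

Conversely, fix a total order on $(A \setminus i) \cup B$. Let $y$ be the marginal vector of $\beta$ for the induced order. Let $x^j$ be the marginal vector of $\alpha$ for the order in which $i$ takes the place of $j$. Both inequalities above are then equalities on initial segments, so $z$ is the marginal vector of the composite. Finally, the right-hand side is convex, as a linear image of the convex set of tuples $(y, (\tilde x^j)_j)$ with $y \in C(\beta)$ and $\tilde x^j \in y_jC(\alpha)$. It therefore contains the core.
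\end{proof}

\subsection{Multipliers}
Let $N$ have $n$ elements, and let $N_0 = N \sqcup \{0\}$. For $q \in \R^{N_0}$ and $S \subseteq N$, write $q[S] = q_0 + q(S)$. Given a total order on $N$, the vector $q$ is determined by the numbers $q[P]$, where $P$ runs over the initial segments, including the empty one. We have $q \geq 0$ exactly when these numbers are non-negative and non-decreasing.

\begin{definition}[Multiplier]
Let $f \colon 2^N \to [0,1]$ be monotone. A \emph{multiplier} for $f$ is a polyhedron $M \subseteq \R^{N_0} \times \R^{N_0}$ with the following properties.
\begin{enumerate}
\item[(M1)] If $(q,x) \in M$, then $x[S] \geq q[S]f(S)$ for all $S \subseteq N$.
\item[(M2)] If $q \geq 0$, and $x[P] = q[P]f(P)$ for all the initial segments $P$ of some total order, then $(q,x) \in M$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:leaf}
Let $j \in N$. The function $f$ which is $1$ on the coalitions containing $j$, and $0$ on the others, has a multiplier defined by $2n$ inequalities and one equation.
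\end{lemma}

\begin{proof}
Following \cite{AFHHM}, impose $x[N] = q[N]$ and $0 \leq x_s \leq q_s$ for $s \in N_0 \setminus j$. If $j \notin S$, then $x[S] \geq 0$. If $j \in S$, then $x[S] = q[N] - x(N \setminus S) \geq q[S]$. This is (M1). In (M2), we have $x_s = 0$ when $s = 0$ or $s$ precedes $j$, and $x_s = q_s$ when $s$ follows $j$. So the constraints hold.
\end{proof}

\begin{lemma}\label{lem:vertex}
Let $g \colon 2^{\{1,\ldots,r\}} \to [0,1]$ be monotone and supermodular, and let $M_t$ be a multiplier for $f_t$, for $1 \leq t \leq r$. Then $g(f_1,\ldots,f_r)$ has a multiplier which is the projection of a system made of equations and of $2^{t-1}$ copies of $M_t$ for each $t$.
\end{lemma}

\begin{proof}
For $0 \leq t \leq r$ and $R \subseteq \{1,\ldots,t\}$, let $f_{t,R}$ be obtained from $g(f_1,\ldots,f_r)$ by replacing the first $t$ arguments by the indicator vector of $R$. By multilinearity, for $R \subseteq \{1,\ldots,t-1\}$,
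\begin{equation}\label{eq:recursion}
f_{t-1,R} = (1-f_t)\,f_{t,R} + f_t\,f_{t,R \cup t}~.
\end{equation}
Introduce vectors $x^{t,R} \in \R^{N_0}$ subject to $x^{0,\emptyset} = x$, to $x^{r,R} = g(R)\,q$, and to
\[
\big(x^{t,R \cup t} - x^{t,R}, \ x^{t-1,R} - x^{t,R}\big) \in M_t \qquad (1 \leq t \leq r, \ R \subseteq \{1,\ldots,t-1\})~.
\]
Property (M1) for $M_t$ gives
\[
x^{t-1,R}[S] \geq (1-f_t(S))\,x^{t,R}[S] + f_t(S)\,x^{t,R \cup t}[S]~.
\]
By \eqref{eq:recursion} and descending induction on $t$, we get $x^{t,R}[S] \geq q[S]f_{t,R}(S)$. The case $t = 0$ is (M1).

\medskip

For (M2), define $x^{t,R}$ by $x^{t,R}[P] = q[P]f_{t,R}(P)$ on the initial segments. The function $f_{t,R \cup t} - f_{t,R}$ is non-negative because $g$ is monotone, and it is monotone because $g$ is supermodular. Hence the vector $q' = x^{t,R \cup t} - x^{t,R}$ is non-negative. By \eqref{eq:recursion}, we have $(x^{t-1,R} - x^{t,R})[P] = q'[P]f_t(P)$. So (M2) for $M_t$ shows that all the constraints hold.
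\end{proof}

\subsection{The polynomial bound}
Let $D(g)$ be the set of redundant players of a game $g$. Recall that $g$ is essentially convex if $R \mapsto g(R \cup D(g))$ is supermodular. Every convex game is essentially convex.

\begin{theorem}\label{thm:upper}
Let $k \geq 2$, and let $\F$ be a family of essentially convex games with at most $k$ players. Every $n$-player game $v \in \gen$ satisfies $\xc(C(v)) \leq 2\,n^{2+(k-1)/\log_2 k}$.
\end{theorem}

\begin{proof}
Additive games are composites of two-player additive games. So $v$ is given by a tree whose labels are essentially convex and have at most $k$ players. Let $D$ be the set of leaves whose path to the root enters some vertex through a redundant player of its label. Such a leaf is redundant in $v$, so it receives $0$ at every point of the core. By monotonicity, the core is thus defined by $x_j = 0$ for $j \in D$, by $x(N) = 1$, and by
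\[
x(S) \geq \bar v(S) \coloneqq v(S \cup D) \qquad (S \subseteq N \setminus D)~.
\]
If $\bar v(\emptyset) > 0$, the core is empty. Otherwise it is a copy of $C(\bar v)$.

\medskip

The function $\bar v$ is computed by the tree in which all the redundant inputs are set to $1$. Its labels are monotone and supermodular, so Lemmas \ref{lem:leaf} and \ref{lem:vertex} give a multiplier $M$ for $\bar v$. Consider the vectors $x$ such that $(e_0,x) \in M$, $x_0 = 0$ and $x(N \setminus D) = 1$. They form a convex set, which lies in $C(\bar v)$ by (M1) and contains all the marginal vectors by (M2). This set is therefore $C(\bar v)$.

\medskip

It remains to count the inequalities. At each vertex, order the inputs by decreasing number of leaves. Suppose that the path from a leaf to the root uses the inputs of ranks $t_1, t_2, \ldots$. An input of rank $t$ carries at most a fraction $1/t$ of the leaves of its vertex, so $\prod_s t_s \leq n$. Put $c = (k-1)/\log_2 k$. The concavity of the logarithm gives $2^{t-1} \leq t^c$ for $1 \leq t \leq k$. The multiplier of this leaf is thus copied $\prod_s 2^{t_s-1} \leq n^c$ times. There are at most $n$ leaves, and each copy has at most $2n$ inequalities.
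\end{proof}

\begin{remark}
The number of players of the generators has to be bounded. The base polytope of a matroid of positive rank is a dilate of the core of a convex game, and some matroids on $k$ elements have extension complexity $2^{\Omega(k)}$ \cite{Rothvoss}. Taking $n = k$ shows that a bound $2n^{c(k)}$ valid for all $n$ requires $c(k) = \Omega(k/\log k)$.
\end{remark}

\section{The exponential lower bound}

In this section $\F$ is stable under mixing. We use a non-rigid game to turn the affine functions lying above a nearly additive game into points of a core. We then use a non-convex game to build a nearly additive game whose first-order term encodes $Z$.

\subsection{From affine functions to points of the core}
Let $\Psi$ be an attainable function with at least three linear pieces. Fix an interval $[p,p+q]$, with $q > 0$, inside a piece which is neither the first nor the last. Let $\theta > 0$ be the slope of this piece, and put $r = 1-p-q$. For a game $\beta$ on $B$, let $\beta^+$ be the game on $B \cup \{u,u'\}$ obtained by inserting $\beta$ in the middle input of the additive game $(p,q,r)$. Thus $u$ has weight $p$ and $u'$ has weight $r$.

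\begin{lemma}\label{lem:exposeA}
Let $a$ be an additive game on $B$ with positive coefficients. If a game $\beta$ and an affine function $\ell \geq \beta$ are both close enough to $a$, then there is a point of $C(\Psi(\beta^+))$ at which $S \cup u$ has slack $\theta q\,(\ell(S) - \beta(S))$, for every $S \subseteq B$.
\end{lemma}

\begin{proof}
Put
\[
z_j = \theta q\,\ell_j \quad (j \in B)~, \qquad z_u = \Psi(p) + \theta q\,\ell(\emptyset)~, \qquad z_{u'} = \Psi(1) - \Psi(p) - \theta q\,\ell(B)~.
\]
The grand coalition is tight, and the coalitions $S \cup u$ have the stated slacks. By continuity, it suffices to show that all the other non-empty coalitions have positive slack when $\beta = \ell = a$.

\begin{enumerate}
\item Let $\emptyset \neq S \subseteq B$. The slopes of $\Psi$ on $[0,q]$ are at most $\theta$, and they are smaller than $\theta$ near $0$. So $\Psi(qa(S)) < \theta q\,a(S) = z(S)$.

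\item Consider $S \cup \{u,u'\}$ with $S \neq B$. The slopes on $[1-q,1]$ are at least $\theta$, and they are larger than $\theta$ near $1$. So the slack $\Psi(1) - \Psi(1 - qa(B \setminus S)) - \theta q\,a(B \setminus S)$ is positive.

\item Consider $S \cup u'$. We have $z_{u'} = \Psi(1) - \Psi(1-r)$ and $qa(S) < 1-r$. Since $\Psi$ is convex and has a breakpoint in $[1-r,1)$, we get $\Psi(r + qa(S)) - \Psi(qa(S)) < z_{u'}$. It remains to add the inequality $\Psi(qa(S)) \leq z(S)$. \qedhere
\end{enumerate}
\end{proof}

\subsection{A composite which encodes a subset sum}

\begin{lemma}\label{lem:comb}
Let $g \in \F$ be a non-convex game with $k$ players. For small $\delta > 0$, there are games $\beta_\delta \in \gen$, on a fixed set of at most $km$ players, such that
\[
\beta_\delta = a + \delta f + O(\delta^2)~,
\]
where $a$ is additive with positive coefficients and $f$ encodes $Z$.
\end{lemma}

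\begin{proof}
Choose $i$, $j$ and $T$ with $\partial_i\partial_j g(T) = -d < 0$. We build a tree with leaves $1,\ldots,m$ and some auxiliary leaves. Let $\nu_1$ be the leaf $1$. For $2 \leq t \leq m$, let $\nu_t$ be a vertex whose inputs are indexed by the players of $g$. Its input $i$ is $\nu_{t-1}$, its input $j$ is the leaf $t$, and its other inputs are new auxiliary leaves.

\medskip

After rescaling $w$ and $W$, we can choose an additive game $a$ on the leaves, with positive coefficients, such that $a_t = w_t$ for $1 \leq t \leq m$. Let $\Omega_t$ be the total weight of the leaves of the subtree $\nu_t$. Let $a^{(t)}$ be the additive game on the inputs of $\nu_t$ whose coefficients are proportional to their total weights. Label $\nu_t$ by the game
\[
(1 - \delta\kappa_t)\,a^{(t)} + \delta\kappa_t\,g \ \in \F~, \qquad \text{where } \kappa_t = \frac{2\,w_t\,\Omega_{t-1}}{d\,\Omega_t}~.
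\]
The composite $\beta_\delta$ is a polynomial in $\delta$, and $\beta_0 = a$. At $\delta = 0$, the derivative of the value of the root with respect to the value of $\nu_t$ is $\Omega_t$. So the coefficient of $\delta$ is
\[
f(S) = \sum_{t=2}^m \Omega_t\,\kappa_t\,\big(g - a^{(t)}\big)(\xi_t(S))~,
\]
where $\xi_t(S)$ is the vector of the values of the inputs of $\nu_t$ at $\delta = 0$.

\medskip

Consider the face of the cube on which an auxiliary leaf belongs to $S$ exactly when it occupies an input in $T$. It is parametrized by the indicator vector $y \in \{0,1\}^m$ of the other leaves. On this face, the input $j$ of $\nu_t$ has value $y_t$. The input $i$ has value $\Omega_{t-1}^{-1}\sum_{s<t} w_sy_s$ plus a constant. The product of these two values has coefficient $-d$ in $g$. Up to an affine function, $f$ is therefore equal on this face to
\[
-2\sum_{s<t} w_sw_t\,y_sy_t~.
\]
Since $y_t^2 = y_t$, there is an affine function $\ell$ with $\ell - f = (\sum_t w_ty_t - W)^2$ on the face. The Hamming distance to the face is affine. Adding a large multiple of it to $\ell$ makes $\ell > f$ outside the face. So $f$ encodes $Z$, with $\pi(S) = y$.
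\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that $\F$ is stable under mixing and contains a non-convex game and a non-rigid game. For all large $n$, some $v \in \gen$ with at most $n$ players has $\sxc(C(v)) \geq 2^{\Omega(n)}$.
\end{theorem}

\begin{proof}
Take $\Psi$ from Proposition \ref{prop:three}, and $\omega$ and $i$ from (P1). They do not depend on $m$. Apply Lemma \ref{lem:reduction} to the games $\beta_\delta$ of Lemma \ref{lem:comb}, with $a_\delta = a$. The games $\beta_\delta$ and the finitely many functions $\ell_{h,\delta}$ tend to $a$. So, for small $\delta$, Lemma \ref{lem:exposeA} shows that
\[
\theta q\,\big(\ell_{h,\delta}(S) - \beta_\delta(S)\big)_{h,S}
\]
is a slack matrix of $C(\Psi(\beta_\delta^+))$. By Theorem \ref{thm:facts} and (P1), the game $v = \omega \circ_i \beta_\delta^+$ satisfies
\[
\sxc(C(v)) \geq \sxc(\operatorname{conv} Z) - 1 = 2^{\Omega(m)}~.
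\]
It has at most $km + O(1)$ players.
\end{proof}

\begin{remark}
The only input from the preprint \cite{PP} is Theorem \ref{thm:PP}. The bounded-degree graphs of \cite{GJW} can be used instead, with the non-negative rank and the theorem of Yannakakis \cite{Yannakakis} in place of the psd rank. The same proof then gives $\xc(C(v)) \geq 2^{\Omega(n/\log n)}$.
\end{remark}

\subsection{Examples}

\begin{example}[Two-player games]\label{ex:two}
The family of all two-player games is stable under mixing. The bargaining game is not rigid, since its core is a segment, and the game in which both singletons have worth $1$ is not convex. So Theorem \ref{thm:lower} applies. By \cite[Section 3]{LR}, every game is a linear combination of iterated composites of two-player games. We see that a single such composite can already have a core of exponential complexity.
\end{example}

\begin{example}[Generators with one-point cores]\label{ex:four}
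Let $g(S) = \frac12\lfloor |S|/2 \rfloor$ on four players. Every pair must receive exactly $\frac12$, so the core is the point $(\frac14,\frac14,\frac14,\frac14)$. The tight coalitions are those of even size, so $g$ is not rigid. It is not convex, since $\partial_1\partial_2 g(\{3\}) = -\frac12$. Theorem \ref{thm:lower} thus applies to the family of its mixtures with additive games. All of these, like the additive games themselves, have one-point cores.
\end{example}

\begin{example}[A market with three traders]\label{ex:market}
Let $g(\{1,2\}) = g(\{1,2,3\}) = 1$ and $g(\{1,3\}) = \frac12$, and let the other coalitions have worth $0$. This models one seller and two unequal buyers. The game is totally balanced, meaning that all its restrictions have non-empty cores, and so are its mixtures with additive games. It is not convex, and it is not rigid because its core is a segment. So its mixtures generate cores of exponential complexity.

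\medskip

On the other hand, the player $3$ is redundant and $g$ is essentially convex. By Theorem \ref{thm:upper}, the cores in $\langle \{g\} \rangle$ have polynomial complexity. Stability under mixing therefore cannot be removed from Theorem \ref{thm:lower}.
\end{example}

\section{Adding a single game to the bargaining game}

In Lemma \ref{lem:comb}, mixing allowed us to adjust the second difference at every vertex. With a single non-convex game this is no longer possible. We correct the second-order terms instead by multiplying several copies of each subtree, at a polynomial cost in the number of players. Throughout this section, $\F$ contains the bargaining game and a game $g$ which is not essentially convex.

\subsection{From affine functions to points of the core}
For a game $\beta$ on $B$ and $0 < \theta < 1$, let $\beta^\theta$ be the product of $\beta$ with the additive game $(\theta,1-\theta)$ on two new players $u, u'$. If $\beta \in \gen$, then $\beta^\theta \in \gen$.

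\begin{lemma}\label{lem:exposeB}
Let $I$ and $E$ be disjoint subsets of $B$, with $D(\beta) \subseteq I$. Let $\ell$ be an affine function on $2^E$ with non-negative coefficients, such that $\ell(\emptyset) \leq 1$ and $\ell(Y) \geq \beta(I \cup Y)$ for all $Y \subseteq E$. For all small $\theta$, there is a point of $C(\beta^\theta)$ at which $I \cup Y \cup u$ has slack $\theta\,(\ell(Y) - \beta(I \cup Y))$, for every $Y \subseteq E$.
\end{lemma}

\begin{proof}
Extend $\ell$ to $2^B$, with coefficient $0$ on $I$ and coefficient $1$ outside $I \cup E$. Since $\beta$ is monotone and at most $1$, we have $\ell \geq \beta$. Put
\[
z_j = \theta\,\ell_j \quad (j \in B)~, \qquad z_u = \theta\,\ell(\emptyset)~, \qquad z_{u'} = 1 - \theta\,\ell(B)~.
\]
These coordinates sum to $1$. A coalition $S \subseteq B$ has worth $0$, and $S \cup u$ has slack $\theta(\ell(S) - \beta(S))$. If $\beta(S) < 1$, then $S \cup u'$ and $S \cup \{u,u'\}$ receive at least $z_{u'}$, which exceeds $\beta(S)$ for small $\theta$. If $\beta(S) = 1$, then all the players of $B \setminus S$ are redundant, so $\ell(S) = \ell(B)$. In this case $S \cup \{u,u'\}$ receives $1$, and $S \cup u'$ receives $1 - \theta\ell(\emptyset) \geq 1 - \theta$, as required.
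\end{proof}

\subsection{A composite which adds its inputs}
Choose a coalition $T \supseteq D(g)$ and distinct players $i,j \notin T$ with $\partial_i\partial_j g(T) = -d < 0$. We shall use three kinds of vertices. Some of their inputs are auxiliary leaves, which we declare to be \emph{present} or \emph{absent} in the coalitions under consideration.

\begin{enumerate}
\item \emph{Products}, which are given by the bargaining game.

\item \emph{Contractions} $b \mapsto p + qb$, with $p,q > 0$ and $p+q < 1$. They are given by the additive game $(p,q,1-p-q)$, with the first input present and the third absent.

\item The function $G$ of the inputs $i$ and $j$ of $g$, with the inputs in $T$ present and the remaining ones absent. It has the form
\[
G(b,b') = c_0 - d\,(c_1 - b)(c_2 - b')~,
\]
and $c_1, c_2 \geq 1$ because $g$ is monotone.
\end{enumerate}

Put $\sigma = d\,(c_1 - \frac12)(c_2 - \frac12) > 0$, and define
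\[
\phi_t(s) = c_t - (c_t - \tfrac12)\,e^{-s} \quad (t = 1,2)~, \qquad \psi(s) = c_0 - \sigma e^{-s}~.
\]
These functions satisfy
\begin{equation}\label{eq:addition}
G(\phi_1(s),\phi_2(s')) = \psi(s+s')~.
\end{equation}
We have $0 < \psi(0) < 1$, since $\psi(0) = G(\frac12,\frac12)$ is the mean of four values of $g$ which are not all equal.

\medskip

The identity \eqref{eq:addition} cannot be iterated, because $\psi$ differs from $\phi_1$ and $\phi_2$. The next lemma repairs this up to the second order. For $s \in \R^K$, let $\bar s$ be the mean of its coordinates, let $V(s) = \sum_r (s_r - \bar s)^2$, and write $\psi(s) = (\psi(s_1),\ldots,\psi(s_K))$.

\begin{lemma}\label{lem:adder}
There are an integer $K$, constants $\lambda,\mu > 0$, and a tree $\Theta$ made of the three kinds of vertices above, with $2K$ non-auxiliary leaves, such that for $s, s' \in \R^K$ near $0$,
\[
\Theta\big(\psi(s),\psi(s')\big) = \psi\Big(\lambda(\bar s + \bar s') - \mu V(s) - \mu V(s') + O(|s|^3 + |s'|^3)\Big)~.
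\]
\end{lemma}

\begin{proof}
Choose $K$ such that $\rho_0 \coloneqq (K-1)\sigma - \psi(0)$ is positive. For $\rho > \rho_0$, consider the contraction $R(b) = (b+\rho)/(2+\rho)$ and the function of one variable $\chi(\xi) = R(\psi(\xi))^K$. Since $\psi'(0) = \sigma = -\psi''(0)$, we have
\[
\lambda \coloneqq -\frac{\chi''(0)}{\chi'(0)} = 1 - \frac{(K-1)\sigma}{\psi(0)+\rho} = \frac{\rho - \rho_0}{\psi(0)+\rho} > 0~.
\]
As $\rho \to \rho_0$, the number $\lambda$ tends to $0$, while $\chi'(0)$ has a positive limit. We can thus fix $\rho$ so that both numbers $q_t = \lambda\,(c_t - \frac12)/\chi'(0)$ are smaller than $\frac12$. The maps $R_t(b) = \frac12 + q_t\,(b - \chi(0))$ are then contractions. Comparing the values and the first two derivatives at $0$ gives
\begin{equation}\label{eq:match}
R_t(\chi(\xi)) = \phi_t(\lambda\xi) + O(|\xi|^3)~.
\end{equation}

The function $\log R(\psi(\xi))$ has a negative second derivative at $0$, say $-2\mu_0$. Expanding it around $\bar s$ at each coordinate of $s$, and summing, we obtain
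\[
\prod_{r=1}^K R(\psi(s_r)) = \chi(\bar s)\big(1 - \mu_0V(s)\big) + O(|s|^3) = \chi\big(\bar s - \mu_1V(s) + O(|s|^3)\big)~,
\]
where $\mu_1 = \mu_0\,\chi(0)/\chi'(0) > 0$. Put $\mu = \lambda\mu_1$. By \eqref{eq:match}, and since $\phi_t'(0) \neq 0$, the image of this product under $R_t$ is $\phi_t\big(\lambda\bar s - \mu V(s) + O(|s|^3)\big)$. In view of \eqref{eq:addition}, we can take
\[
\Theta(b,b') = G\Big(R_1\Big(\prod_r R(b_r)\Big), \ R_2\Big(\prod_r R(b'_r)\Big)\Big)~. \qedhere
\]
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:single}
Suppose that $\F$ contains the bargaining game and a game which is not essentially convex. There is $c > 0$ such that, for all large $n$, some $v \in \gen$ with at most $n$ players has $\sxc(C(v)) \geq 2^{n^c}$.
\end{theorem}

\begin{proof}
$\triangleright$ \emph{The game.} Let $m = 2^\tau$, and form the complete $2K$-ary tree of height $\tau$ with a copy of $\Theta$ at each node. The inputs of a node form two groups of $K$. So the leaves are indexed by the set $E$ of pairs $(j,\mathbf r)$ with $j \in \{1,2\}^\tau$ and $\mathbf r \in \{1,\ldots,K\}^\tau$. We identify $\{1,2\}^\tau$ with $\{1,\ldots,m\}$. For small $\varepsilon > 0$, attach the player $(j,\mathbf r)$ to its leaf through the contraction which sends $0$ to $\psi(0)$ and $1$ to $\psi(\varepsilon w_j)$.

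\medskip

Together with the auxiliary leaves, this defines a game $\beta_\varepsilon \in \gen$ on a set $B$ of $O((2K)^\tau)$ players, which does not depend on $\varepsilon$. Let $I$ be the set of present auxiliary leaves. The marginal contribution of a leaf to the grand coalition is the product of the corresponding contributions at the vertices on its path to the root. Products and contractions have no redundant players, and $D(g) \subseteq T$. Hence $D(\beta_\varepsilon) \subseteq I$.

\medskip

$\triangleright$ \emph{Its expansion.} Evaluate the tree at $I \cup Y$, where $Y \subseteq E$ has indicator vector $(y_{j,\mathbf r})$. By Lemma \ref{lem:adder} and induction, a node $\nu$ of height $t$ has value
\[
\psi\big(\varepsilon\lambda^t L_\nu - \varepsilon^2 Q_\nu + O(\varepsilon^3)\big)~,
\]
where $L_\nu$ and $Q_\nu$ are the following functions of $Y$. At the leaf $(j,\mathbf r)$, we have $L_\nu = w_jy_{j,\mathbf r}$ and $Q_\nu = 0$. At another node, let $\mathbf L, \mathbf L'$ and $\mathbf Q, \mathbf Q'$ be the vectors of these functions on its two groups of inputs. Then
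\[
L_\nu = \overline{\mathbf L} + \overline{\mathbf L'}~, \qquad Q_\nu = \lambda\big(\overline{\mathbf Q} + \overline{\mathbf Q'}\big) + \mu\lambda^{2t-2}\big(V(\mathbf L) + V(\mathbf L')\big)~.
\]
Let $L$ and $Q$ be the functions at the root. The function $L$ is linear with positive coefficients, and $Q \geq 0$. Expanding $\psi$ at $0$ gives
\[
\beta_\varepsilon(I \cup Y) = \psi(0) + \varepsilon\sigma\lambda^\tau L + \varepsilon^2 f + O(\varepsilon^3)~, \qquad f = -\sigma\big(Q + \tfrac12\lambda^{2\tau}L^2\big)~.
\]

\medskip

$\triangleright$ \emph{The function $f$ encodes $Z$.} The affine function $\ell = \frac12\sigma\lambda^{2\tau}(W^2 - 2WL)$ satisfies
\[
\ell - f = \sigma\big(Q + \tfrac12\lambda^{2\tau}(L - W)^2\big) \geq 0~.
\]
Let $\pi(Y)_j = y_{j,(1,\ldots,1)}$. If $\ell(Y) = f(Y)$, then $Q = 0$, so within each group all the inputs have the same value of $L_\nu$. Each mean can then be replaced by its first term, which gives $W = L = \sum_j w_j\pi(Y)_j$. Thus $\pi(Y) \in Z$. Conversely, given $y \in Z$, put $y_{j,\mathbf r} = y_j$ for all $\mathbf r$. Then $Q = 0$, $L = W$ and $\pi(Y) = y$.

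\medskip

$\triangleright$ \emph{Conclusion.} Apply Lemma \ref{lem:reduction} with $\delta = \varepsilon^2$, with $F_\delta(Y) = \beta_\varepsilon(I \cup Y)$ and with $a_\delta = \psi(0) + \varepsilon\sigma\lambda^\tau L$. We have $\ell_{h,\delta} = a_\delta + O(\varepsilon^2)$. So, for small $\varepsilon$, these functions have positive coefficients and satisfy $\ell_{h,\delta}(\emptyset) < 1$. Fix such an $\varepsilon$, and then choose $\theta$ so small that Lemma \ref{lem:exposeB} applies to all of them. The matrix of Lemma \ref{lem:reduction}, multiplied by $\theta$, is then a slack matrix of the core of $v = \beta_\varepsilon^\theta$. Hence $\sxc(C(v)) \geq 2^{\Omega(m)}$.

\medskip

The game $v$ has $O(m^{\log_2(2K)})$ players, and $m$ can be any large power of $2$. The theorem follows for every positive $c < 1/\log_2(2K)$.
\end{proof}

\end{document}
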